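\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\trel}{\tau_{\mathrm{rel}}}
\newcommand{\hR}{\widehat R}
\newcommand{\hn}{\widehat n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Worst-case redundancy for rapidly mixing Markov chains\\ with large state space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A universal code can be judged on average or on every individual sequence. For i.i.d.\ sources and for unrestricted Markov sources on $k$ symbols, the two criteria require the same order of samples. We show that a bound on the relaxation time separates them. For reversible chains with relaxation time at most $\trel$, the number of samples needed for worst-case redundancy $\epsilon$ is of order $k+\min\{k^3(\trel-1)^2,k^2\}$. Throughout the range $1/k\ll\trel-1\ll1/\sqrt k$ it is asymptotic to
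$\frac{32}{9\pi^2}\,k^3(\trel-1)^2/(2^\epsilon-1)^2$,
whereas $O(k)$ samples suffice on average. The constant comes from the energy of a random graph.
\end{abstract}

\section{Introduction}

A universal compressor has to compete with every source in a class without knowing which one produced the data. If $L(x^n)$ is its codelength and $p$ is a source, its excess on the sequence $x^n$ is $L(x^n)+\log p(x^n)$. Averaging this excess, or maximizing it, gives the \emph{average-case} and \emph{worst-case} minimax redundancies
\begin{equation}\label{eq.def}
R_n=\inf_L\sup_p\frac1n\E_p\big[L(X^n)+\log p(X^n)\big],\qquad
\hR_n=\inf_L\sup_p\max_{x^n}\frac1n\big[L(x^n)+\log p(x^n)\big],
\end{equation}
where $L$ ranges over uniquely decodable codes. The second guarantee makes no assumption about the data. It is the relevant one when the class serves only as a benchmark, as in model selection by description length.

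For Markov sources on a fixed alphabet, the two quantities agree to first order as $n\to\infty$ \cite{Dav83,JS04}. They also behave alike in the standard large-alphabet problems. For i.i.d.\ sources on $k$ symbols, both become small at $n\asymp k$; see \cite{OS04,SW12} for precise worst-case asymptotics. For Markov sources, both become small at $n\asymp k^2$ \cite{TJW18,HJW21}. Large gaps between the two are known in other settings, such as infinite alphabets \cite{BGG09} and constrained Gaussian location models \cite{Mou23}.

Tatwawadi, Jiao and Weissman \cite{TJW18} graded reversible chains by their relaxation time $\trel$, with $\trel=1$ corresponding to i.i.d.\ data. They proved that order $k^2$ samples are needed on average as soon as $\trel\ge1+(2+c)/\sqrt k$. Their lower bound carries over to the worst case, and their code has a pointwise guarantee, so the two criteria agree there too. They therefore agree at both ends of the window $1\le\trel\le1+(2+c)/\sqrt k$. Inside the window we know of no worst-case bounds other than the orders $k$ and $k^2$ inherited from its ends.

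\begin{question}
How many samples are needed to compete with all rapidly mixing chains on every individual sequence? Is it always of the same order as on average?
\end{question}

\section{Preliminaries}

A stationary reversible chain on $[k]$ consists of a transition matrix $K$ and an initial law $\nu$ with $\nu_iK_{ij}=\nu_jK_{ji}$. Its relaxation time is $1/(1-\max_{i\ge2}|\lambda_i|)$, where $1=\lambda_1,\lambda_2,\dots,\lambda_k$ are the eigenvalues of $K$. Let $\mathcal M(k,\trel)$ be the class of such chains with relaxation time at most $\trel$. Equivalently, $|\lambda_i|\le\lambda$ for $i\ge2$, where
\[
\lambda=1-1/\trel .
\]
We write $R_n(k,\trel)$ and $\hR_n(k,\trel)$ for \eqref{eq.def} over this class, and
\[
n^*(k,\trel,\epsilon)=\min\{n:R_n(k,\trel)\le\epsilon\},\qquad
\hn^*(k,\trel,\epsilon)=\min\{n:\hR_n(k,\trel)\le\epsilon\}.
\]
These quantities are nondecreasing in $\trel$. They are also nondecreasing in $k$, since one can add states of mass zero whose rows equal $\nu$. By Shtarkov's theorem \cite{Sht87},
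\begin{equation}\label{eq.sht}
\log S_n\le n\hR_n(k,\trel)\le\log S_n+1,\qquad S_n=\sum_{x^n}\ \sup_{p\in\mathcal M(k,\trel)}p(x^n).
\end{equation}

Put $m=n-1$, and let $N_{ij}(x^n)$ count the transitions from $i$ to $j$ in $x^n$. Set $v_i=\sqrt{\nu_i}$. Define $M_{ij}=v_iK_{ij}/v_j$ on the support of $\nu$, and $M_{ij}=0$ elsewhere. Then $M$ is symmetric and
\begin{equation}\label{eq.M}
p(x^n)=v_{x_1}v_{x_n}\prod_{i,j}M_{ij}^{N_{ij}},\qquad M=vv^\top+F,\qquad Fv=0,\qquad\|F\|\le\lambda .
\end{equation}

\subsection*{Notation}
We write $\log$ for the binary and $\ln$ for the natural logarithm. The divergence $D(\cdot\|\cdot)$ is in nats. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|B\|_{\infty\to1}$ is the maximum of $\sigma^\top B\sigma'$ over sign vectors. The matrix $B_V$ agrees with $B$ on $V\times V$ and vanishes elsewhere. The all-ones matrix is $J$, and $\Pi=I-J/k$. The relation $a\ll b$ means $a=o(b)$, and positive constants $c,C$ may change from line to line. Throughout,
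\[
\kappa=\frac8{3\pi},\qquad t=\frac{\lambda k^{3/2}}{\sqrt n},\qquad u=\lambda\sqrt{\frac nk},\qquad\rho=\lambda\sqrt k,\qquad\omega=k\ln\frac{2n}k .
\]
Thus $\rho^2=ut$ and $nt=k^2u$.

\section{Main Results}

The two theorems concern any sequence of parameters satisfying
\begin{equation}\label{eq.H}
n\ge k,\qquad\frac{\log(2n/k)}{\sqrt{nk}}\ll\lambda\ll\sqrt{\frac kn}.
\end{equation}

\begin{theorem}\label{thm.low}
Under \eqref{eq.H},
\[
\hR_n(k,\trel)\ge(1-o(1))\log\Big(1+\frac{4\sqrt2}{3\pi}\,\frac{\lambda k^{3/2}}{\sqrt n}\Big).
\]
This holds even if the stationary distribution is known to be uniform.
\end{theorem}

\begin{theorem}\label{thm.up}
Under \eqref{eq.H},
\[
\hR_n(k,\trel)\le(1+o(1))\log\Big(1+\frac{4\sqrt2}{3\pi}\,\frac{\lambda k^{3/2}}{\sqrt n}\Big).
\]
\end{theorem}

They are proved in Sections \ref{sec.low} and \ref{sec.up}. Classical bounds take over at the two ends of \eqref{eq.H}, and Appendix \ref{app.cor} deduces the following statements for all relaxation times.

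\begin{corollary}\label{cor.n}
Fix $\epsilon>0$ and let $k\to\infty$. If $1/k\ll\trel-1\ll1/\sqrt k$, then
\[
\hn^*(k,\trel,\epsilon)=(1+o(1))\,\frac{32}{9\pi^2}\,\frac{k^3(\trel-1)^2}{(2^\epsilon-1)^2}.
\]
Uniformly over $\trel\ge1$, we have $\hn^*(k,\trel,\epsilon)\asymp_\epsilon k+\min\{k^3(\trel-1)^2,\,k^2\}$.
\end{corollary}

\begin{corollary}\label{cor.R}
For large $k$, all $k\le n\le k^2$ and all $\trel\ge1$, up to absolute constants,
\[
\hR_n(k,\trel)\asymp\frac kn\log\frac{2n}k+\log\Big(1+\min\Big\{\frac{\lambda k^{3/2}}{\sqrt n},\frac{k^2}n\Big\}\Big).
\]
\end{corollary}

For comparison, apply the best i.i.d.\ code to a Markov source. On average, ignoring the memory costs at most $I(X_1;X_2)\le\log\|M\|_F^2$ per symbol, by Jensen's inequality. Hence
\[
R_n(k,\trel)\le\hR_n(k,1)+\log(1+k\lambda^2),
\]
and $n^*=O(k)$ whenever $\trel\le1+c/\sqrt k$ for a fixed $c<\sqrt{2^\epsilon-1}$. The second part of Question 1 thus has a negative answer. At $\trel=1+c/\sqrt k$, the average case needs $O(k)$ samples and the worst case needs $\Theta(k^2)$; see Figure \ref{fig}.

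\begin{figure}[htbp]
\centering
\begin{tikzpicture}[xscale=1.1,yscale=.9]
\draw[<->] (0,3.6)--(0,0)--(9,0) node[right]{$\trel-1$};
\draw[very thick] (0,1)--(2.5,1)--(6,3)--(8.8,3);
\draw[dashed,thick] (2.5,1)--(6,1)--(6,3);
\node[left] at (0,1){$k$}; \node[left] at (0,3){$k^2$};
\node[below] at (2.5,0){$1/k$}; \node[below] at (6,0){$1/\sqrt k$};
\node at (3,2.4){worst case}; \node[right] at (6,1.6){average case};
\end{tikzpicture}
\caption{Orders of the two sample complexities for small fixed $\epsilon$, on logarithmic axes.}\label{fig}
\end{figure}

The gap comes from fitting noise. The transitions of a uniformly random sequence form a graph of average degree $d\approx2n/k$. Its energy, the nuclear norm of its centered adjacency matrix, is about $\kappa k\sqrt d$ (cf.\ \cite{Nik07,DLL11}). A chain chosen in hindsight can then add about $\kappa\lambda/\sqrt d$ to the probability $1/k$ of each observed transition. For small $t$, this is analogous to the role of the Gaussian width in Mourtada's analysis \cite{Mou23}. Two difficulties remain. For the lower bound, the fitted matrix must have nonnegative entries. For the upper bound, $S_n$ also counts the rare sequences whose graphs have larger energy.

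In the proofs, we use \eqref{eq.H} in the form $u\to0$ and $nt\gg\omega$. In particular $ku\to\infty$, $k\to\infty$ and $\omega=o(n\ln(1+t))$. Passing to subsequences, we assume that either $t\to\infty$ or $t$ is bounded. In the second case $n/k\to\infty$ and $\rho\to0$, and constants may depend on $\sup t$.

\section{Theorem \ref{thm.low} Proof Roadmap}\label{sec.low}

We first compare a trajectory with $m$ independent pairs. Both theorems use this comparison. Its starting point is the counting argument behind Whittle's formula \cite{Whi55}.

\begin{lemma}\label{lem.pairs}
For every nonnegative function $f$,
\[
\sum_{x^n}f(N(x^n))\le e^{O(\omega)}\Big(\sum_N\binom mNf(N)^2\Big)^{1/2},\qquad\binom mN=\frac{m!}{\prod_{i,j}N_{ij}!},
\]
where $N$ ranges over nonnegative integer $k\times k$ matrices with total $m$.
\end{lemma}

\begin{proof}
Let $W(N)$ be the number of sequences with counts $N$. A sequence is determined by its first symbol and the ordered list of successors of each state. Thus $W(N)\le k\prod_iN_{i\cdot}!/\prod_{i,j}N_{ij}!$, where $N_{i\cdot}$ are the row sums. Reversing time gives the same bound with the column sums $N_{\cdot j}$. Therefore
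\[
W(N)^2\Big/\binom mN\le k^2\,\frac{\prod_iN_{i\cdot}!\prod_jN_{\cdot j}!}{m!\prod_{i,j}N_{ij}!}.
\]
The last fraction is a hypergeometric probability, which sums to one over the matrices with given margins. The column sums of a trajectory are determined by its row sums and its endpoints, so at most $k^2\binom{n+k}k=e^{O(\omega)}$ pairs of margins occur. Now apply Cauchy--Schwarz to $\sum_NW(N)f(N)$.
\end{proof}

We also need a consequence of Grothendieck's theorem that is standard in the study of sparse graphs \cite{LLV17}.

\begin{lemma}\label{lem.gro}
For a real $k\times k$ matrix $B$ and $0<\delta<1$, there is $V\subset[k]$ with $|V|\ge(1-\delta)k$ and $\|B_V\|\le4\|B\|_{\infty\to1}/(\delta k)$.
\end{lemma}

\begin{proof}
Grothendieck's factorization theorem \cite{Pis12} gives probability vectors $p,p'$ with $|x^\top By|\le2\|B\|_{\infty\to1}\|x\|_{L^2(p)}\|y\|_{L^2(p')}$ for all $x,y$. Keep the indices with $p_i+p_i'\le2/(\delta k)$.
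\end{proof}

Let $\mathcal G$ be the set of symmetric matrices $g$ with
\[
g\mathbf 1=0,\qquad\|g\|\le k\lambda,\qquad g_{ij}\ge-1/2 .
\]
For $g\in\mathcal G$, the matrix $(J+g)/k$ with uniform initial law is a chain in $\mathcal M(k,\trel)$. So, with $X^n$ uniform on $[k]^n$,
\begin{equation}\label{eq.low}
S_n\ge\E\max_{g\in\mathcal G}\prod_{i,j}(1+g_{ij})^{N_{ij}(X^n)}.
\end{equation}
Put $d=2m/k$ and $\mu=d/k$.

\subsection{The Case $t\to\infty$}

Here the constant in front of $t$ does not matter. Let $B=N+N^\top-\mu J$, which has mean zero, and let $d_i$ be the row sums of $N+N^\top$. Changing one symbol changes $\sigma^\top B\sigma'$ by at most $8$, for any sign vectors. Also $\E\sum_id_i^2\le8n^2/k$. By McDiarmid's inequality, a union bound and Markov's inequality, with probability at least $1/2$,
\[
\|B\|_{\infty\to1}\le C\sqrt{nk},\qquad\sum_id_i^2\le Cn^2/k .
\]
Fix a small $\delta$. Take $V$ from Lemma \ref{lem.gro}, and delete from it the states with $d_i>d/\delta$. At most $2\delta k$ states lie outside $V$. By Cauchy--Schwarz they meet at most $C\sqrt\delta\,n$ transitions.

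Set $g=c\delta t\,\Pi B_V\Pi$. Since $t\sqrt{n/k}=k\lambda$, we have $\|g\|\le k\lambda$ for a small absolute $c$. The row sums of $B_V$ lie in $[-d,d/\delta]$, and $t\mu\le2u$. Hence, entrywise,
\[
g\ge c\delta t\big((N+N^\top)_V-4\mu J/\delta\big)\ge c\delta t\,(N+N^\top)_V-8cuJ .
\]
So $g\in\mathcal G$, and \eqref{eq.low} gives $\log S_n\ge(m-C\sqrt\delta\,n)\log(c\delta t)-n$. As $\delta$ is arbitrary, $\log S_n\ge(1-o(1))n\log t$.

\subsection{Chain Construction for Bounded $t$}

We work first with independent counts $N_{ij}\sim\mathsf{Poi}(\mu/2)$. Define
\[
A_{ij}=\frac{N_{ij}+N_{ji}-\mu}{\sqrt d}\quad(i\ne j),\qquad A_{ii}=0,\qquad h=\frac1{k\lambda},\qquad d_0=\min\{d,k\}\to\infty .
\]
The entries above the diagonal are i.i.d.\ and centered. For each fixed $q\ge2$ they satisfy
\begin{equation}\label{eq.mom}
\E A_{12}^2=\frac{1+o(1)}k,\qquad\E|A_{12}|^q\le C_qk^{-1}d_0^{1-q/2},\qquad A_{12}\ge-\sqrt2\,uh .
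\end{equation}

The matrix of norm one best correlated with $A$ is its matrix sign. We use a smooth version. Fix a compact interval $\mathcal I\subset(0,\infty)$, on which constants may depend. Let $\gamma=\gamma(\eta)>0$ solve $\gamma^2+\eta\gamma=1$, and set
\[
G=(\eta+\mathrm iA)^{-1},\qquad U=-\frac2\pi\int_{\mathcal I}\im G\,d\eta=\frac2\pi\int_{\mathcal I}\frac A{A^2+\eta^2}\,d\eta,\qquad\kappa_{\mathcal I}=\frac2\pi\int_{\mathcal I}\gamma^2\,d\eta .
\]
Then $\|G\|\le1/\eta$ and $\|U\|\le1$. The substitution $\eta=1/\gamma-\gamma$ gives
\begin{equation}\label{eq.kappa}
\frac2\pi\int_0^\infty\gamma^2\,d\eta=\frac2\pi\int_0^1(1+\gamma^2)\,d\gamma=\kappa .
\end{equation}

\begin{lemma}\label{lem.res}
Let $A$ be symmetric with zero diagonal and i.i.d.\ centered entries satisfying \eqref{eq.mom}. Then, uniformly in $\eta\in\mathcal I$,
\[
\E|G_{11}-\gamma|\to0,\qquad\E|G_{12}+\mathrm iG_{11}G_{22}A_{12}|^{20}\le C(k^{-10}+k^{-1}d_0^{-18}).
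\]
\end{lemma}

The matrix $U/h$ may have entries below $-1$, and clipping them could increase its norm. The next lemma shows that it can nevertheless be repaired.

\begin{lemma}\label{lem.rep}
There is a random $g\in\mathcal G$, independent of the diagonal counts $N_{ii}$, with $\E\|hg-U\|_F^2=o(k)$.
\end{lemma}

Lemmas \ref{lem.res} and \ref{lem.rep} are proved in Appendix \ref{app.rep}. We now compute the gain of this chain. Let $\phi(x)=\ln(1+x)$ on $[-1/2,\,1+\sup t]$, extended continuously by constants. Then $\phi$ is $2$-Lipschitz, and $x-x^2\le\phi(x)\le\ln(1+x)$ for $x\ge-1/2$.

\begin{lemma}\label{lem.val}
The matrix of Lemma \ref{lem.rep} satisfies
\[
\sqrt d\ \E\sum_{i<j}A_{ij}\phi(g_{ij})=(1+o(1))\,n\ln(1+\kappa_{\mathcal I}t/\sqrt2).
\]
\end{lemma}

\begin{proof}
Let $G^0,U^0$ be computed with $A_{12}=A_{21}$ replaced by zero. They are independent of $A_{12}$, and $\|G-G^0\|\le C|A_{12}|$. The resolvent identity gives
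\[
G_{12}=G^0_{12}-\mathrm iA_{12}\big(G^0_{11}G^0_{22}+(G^0_{12})^2\big)+O(A_{12}^2).
\]
By exchangeability $\E|G_{12}|^2\le C/k$, and hence $\E|G^0_{12}|^2\le C/k$. So by Lemma \ref{lem.res} the bracket, which is bounded, tends to $\gamma^2$ in probability. Since $\E A_{12}^4=o(1/k)$, integration over $\mathcal I$ yields
\[
\E(U_{12}-hW)^2=o(1/k),\qquad W=(U^0_{12}+\kappa_{\mathcal I}A_{12})/h,\qquad\E W^2\le C\rho^2\to0 .
\]
By Cauchy--Schwarz and Lemma \ref{lem.rep}, the left side in the lemma equals
\[
\binom k2\sqrt d\ \E A_{12}\phi(W)+o(k\sqrt d/h),
\]
and $k\sqrt d/h\le\sqrt2\,nt$. Raising the count $N_{12}+N_{21}$ by one raises $W$ by $t_0=\kappa_{\mathcal I}/(h\sqrt d)\sim\kappa_{\mathcal I}t/\sqrt2$. For $X\sim\mathsf{Poi}(\mu)$ we have $\E(X-\mu)f(X)=\mu\E[f(X+1)-f(X)]$. Therefore
\[
\sqrt d\ \E A_{12}\phi(W)=\mu\int_0^{t_0}\E\phi'(W+x)\,dx=(1+o(1))\,\mu\ln(1+t_0).
\]
Finally, $\binom k2\mu\sim n$.
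\end{proof}

\subsection{Proof of Theorem \ref{thm.low}}

It remains to treat bounded $t$. Let
\[
Z(N)=\max_{g\in\mathcal G}\sum_{i,j}(N_{ij}-\mu/2)\phi(g_{ij}),
\]
and let $\bar Z$ be its mean in the Poisson model. By Lemma \ref{lem.val} and \eqref{eq.kappa}, letting $\mathcal I$ increase to $(0,\infty)$,
\[
\bar Z\ge(1-o(1))\,n\ln(1+\kappa t/\sqrt2).
\]
Each sum in the maximum has variance at most $\sigma^2=4m\rho^2=o(nt)$, because $\|g\|_F^2\le k^2\rho^2$. The Klein--Rio inequality \cite[Theorem 1.2]{KR05} concerns suprema of sums of independent, centered, uniformly bounded terms with total variance at most $\sigma^2$. It gives
\[
\PP(Z\le\bar Z-x)\le\exp\big(-cx^2/(\sigma^2+\bar Z+x)\big),
\]
where $c$ depends only on the uniform bound. It applies to Poisson counts by the binomial limit. So for fixed $\delta>0$, the set $\mathcal B=\{N:Z(N)\le(1-\delta)\bar Z\}$ has Poisson probability at most $e^{-c_\delta nt}$.

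Conditioning on the total being $m$ multiplies this by $O(\sqrt m)$, and produces the counts of $m$ independent uniform pairs. Lemma \ref{lem.pairs}, applied to the indicator of $\mathcal B$, now shows for uniform $X^n$ that
\[
\PP(N(X^n)\in\mathcal B)\le e^{O(\omega)-c_\delta nt/2}\to0 .
\]
For every other sequence, the maximizing $g$ has entries summing to zero, so
\[
\sum_{i,j}N_{ij}\ln(1+g_{ij})\ge Z(N)+\frac\mu2\sum_{i,j}(g_{ij}-g_{ij}^2)\ge(1-\delta)\bar Z-m\rho^2 .
\]
The theorem follows from \eqref{eq.low} and \eqref{eq.sht}. \qed

\section{Theorem \ref{thm.up} Proof}\label{sec.up}

We maximize the likelihood one entry at a time, under a quadratic penalty. This makes the Shtarkov sum factorize. The first lemma describes one factor.

For $s>0$, $\beta>1$ and an integer $N\ge0$, let $\ell_N(\theta)=2N\ln(s+\theta)-2s\theta$, a concave function of $\theta>-s$. The maximizer $\theta_N$ of $\ell_N(\theta)-\beta\theta^2$ is given by
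\begin{equation}\label{eq.theta}
N=(s+\theta_N)(s+\beta\theta_N),\qquad\beta\theta_N\ge-s .
\end{equation}
Define
\[
q_\beta(N)=\frac{e^{\ell_N(\theta_N)-\beta\theta_N^2}}{N!},\qquad\zeta_\beta(s)=\sum_{N\ge0}q_\beta(N).
\]

\begin{lemma}\label{lem.one}
Let $N$ have law $q_\beta/\zeta_\beta(s)$, and put $y=\beta\theta_N$. As $\beta\to\infty$, uniformly in $s>0$ and $0<\alpha\le1$:
\begin{enumerate}
\item[(a)] $\ln\zeta_\beta(s)\le e^{\alpha-1}(s^2/\alpha+1/\beta)+o(1/\beta)$;
\item[(b)] $\E e^{Ly^2/\beta}=1+O_L(1/\beta)$ for each fixed $L>0$;
\item[(c)] $\E y=o(1)$.
\end{enumerate}
\end{lemma}

Every $k\times k$ matrix satisfies $\|Y\|_*\le\sqrt k\|Y\|_F$. The second lemma gains the factor $\kappa$, outside an event that is negligible even in the Shtarkov sum. The variances of the entries may differ, which is what allows arbitrary stationary distributions.

\begin{lemma}\label{lem.en}
Let $1\ll\beta\ll k$. Let $Y$ be a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent and centered. Suppose that $\max_{i,j}\E e^{LY_{ij}^2/\beta}=1+O_L(1/\beta)$ for each fixed $L>0$. Then for any fixed $\sigma,\delta,C_*>0$ and all large $k$,
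\[
\PP\big(\|Y\|_F\le\sigma k,\ \ \|Y\|_*\ge(\kappa\sigma+\delta)k^{3/2}\big)\le e^{-C_*k^2/\beta}.
\]
\end{lemma}

These lemmas are proved in Appendices \ref{app.one} and \ref{app.en}.

\paragraph{Reduction to independent pairs.}
In \eqref{eq.M}, round $v$ up to $\bar v$ by $\bar v_i^2=(\lfloor nv_i^2\rfloor+1)/n$. There are $e^{O(\omega)}$ possible vectors $\bar v$, and
\[
|\bar v|^2\le1+k/n,\qquad|\bar v-v|^2\le k/n,\qquad\bar v^\top F\bar v=(\bar v-v)^\top F(\bar v-v)\le k/n .
\]
Identify symmetric matrices isometrically with $\mathbb R^{k_2}$, $k_2=k(k+1)/2$. The coordinates are indexed by unordered pairs $e$, and off-diagonal entries are multiplied by $\sqrt2$. Put $b=\bar v\bar v^\top$, so that $0\le M\le b+F$ entrywise. Apply Lemma \ref{lem.pairs}, and merge $N_{ij}$ with $N_{ji}$ by the binomial theorem. This gives
\begin{equation}\label{eq.red}
S_n\le e^{O(\omega)}\max_{\bar v}S(\bar v)^{1/2},\qquad S(\bar v)=m!\sum_{\sum_eN_e=m}\ \sup_F\prod_e\frac{(b_e+F_e)^{2N_e}}{N_e!},
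\end{equation}
where the supremum is over chains that round to $\bar v$.

\paragraph{Factorization.}
Fix $\bar v$. Put $t_1=\kappa\rho\sqrt{k_2/m}\sim\kappa t/\sqrt2$ and
\[
\alpha=\frac1{1+t_1},\qquad a=m\alpha^2e^{1-\alpha},\qquad\Lambda=m(1-\alpha),\qquad\beta=\frac{e^{\alpha-1}k_2}\Lambda .
\]
Then $a\le m$, $\Lambda\le m\ln(1+t_1)$, $\beta a\kappa^2\rho^2=\Lambda$, and $\beta\ge c/u\to\infty$.

Let $s=\sqrt a\,b$ and $\theta=\sqrt a\,F$, so that $\langle s,\theta\rangle\le k$. In coordinate $e$, use the preceding definitions with $s=s_e$. Let $Y$ be the symmetric matrix with coordinates $\beta\theta_{N_e}$. By concavity, $\ell_N(\theta_e)\le\ell_N(\theta_N)+2\beta\theta_N(\theta_e-\theta_N)$. Also $\langle Y,\theta\rangle\le\sqrt a\,\lambda\|Y\|_*$. Hence
\[
\prod_e\frac{(s_e+\theta_e)^{2N_e}}{N_e!}\le e^{2k+\Xi}\prod_eq_\beta(N_e),\qquad\Xi=2\sqrt a\,\lambda\|Y\|_*-\frac{\|Y\|_F^2}\beta .
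\]
The right side does not involve $F$. Dropping the constraint $\sum_eN_e=m$, we obtain
\[
S(\bar v)\le\frac{m!}{a^m}\,e^{2k}\prod_e\zeta_\beta(s_e)\cdot\E e^\Xi ,
\]
where the $N_e$ are now independent, with the laws in Lemma \ref{lem.one}. By Stirling's formula and Lemma \ref{lem.one}(a),
\[
\ln\frac{m!}{a^m}=2m\ln(1+t_1)-m-\Lambda+O(\ln n),\qquad\sum_e\ln\zeta_\beta(s_e)\le m\alpha+3k+(1+o(1))\Lambda .
\]
Since $m\alpha+\Lambda=m$, this gives
\begin{equation}\label{eq.Sv}
\ln S(\bar v)\le2m\ln(1+t_1)+\ln\E e^\Xi-\Lambda+o(\Lambda)+O(\omega).
\end{equation}

\paragraph{The remaining expectation.}
Write $x=\|Y\|_F/k$, $z=\|Y\|_*/(\kappa k^{3/2})$ and $w^2=e^{\alpha-1}k_2/k^2\in[\frac1{2e},1]$. Then
\[
\Lambda=\frac{k^2}\beta w^2,\qquad\Xi=\frac{k^2}\beta(2wz-x^2),\qquad z\le\frac x\kappa .
\]
In particular $\Xi\le\Lambda/\kappa^2\le2\Lambda$ always. If $t\to\infty$, this is $o(n\ln t)$, which suffices.

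If $t$ is bounded, then $\beta\asymp1/u\ll k$. Fix $\delta>0$. When $x>3$ we have $\Xi\le0$, and when $z\le x+\delta$ we have $\Xi\le(1+5\delta)\Lambda$. By Lemma \ref{lem.one}(b,c), the matrix $Y-\E Y$ satisfies the hypotheses of Lemma \ref{lem.en}, and $\|\E Y\|_*\le\sqrt k\|\E Y\|_F=o(k^{3/2})$. Applying that lemma to a finite grid of $\sigma\in(0,4]$ gives
\[
\PP(x\le3,\ z>x+\delta)\le e^{-2k^2/\beta}\le e^{-2\Lambda}.
\]
Thus $\E e^\Xi\le2+e^{(1+5\delta)\Lambda}$, where $\delta$ is arbitrary.

In both cases, \eqref{eq.red} and \eqref{eq.Sv} give $\ln S_n\le(1+o(1))\,n\ln(1+\kappa t/\sqrt2)$. The theorem follows from \eqref{eq.sht}. \qed

\appendix

\section{Existing Bounds and Proofs of the Corollaries}\label{app.cor}

We use three known bounds:
\begin{equation}\label{eq.known}
\hR_n(k,1)\asymp\frac\omega n\ \ (n\ge k\ge2),\qquad\hR_n(k,1)\ge\log\frac k{2n}\ \ (n\le k/2),\qquad S_n\le k\binom{n+k^2}n .
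\end{equation}
The first follows from \cite{OS04,SW12}. The second comes from summing over sequences of distinct symbols. The third holds for all $\trel$, because sequences with a given first symbol and given counts contribute at most one to $S_n$.

\begin{proof}[Proof of Corollary \ref{cor.n}]
Suppose $1/k\ll\lambda\ll1/\sqrt k$, so that $\lambda\sim\trel-1$. Let $n_0=\kappa^2k^3\lambda^2/(2(2^\epsilon-1)^2)\gg k$. Every sequence with $k\le n\le2n_0$ satisfies \eqref{eq.H}. So, uniformly in this range,
\[
\hR_n(k,\trel)=(1+o(1))\log\big(1+(2^\epsilon-1)\sqrt{n_0/n}\big).
\]
It remains to exclude $n<k$. For $n\le2^{-\epsilon-2}k$, use the second bound in \eqref{eq.known}. For larger $n<k$, Theorem \ref{thm.low} on $n$ states gives $\hR_n(k,\trel)\ge\hR_n(n,\trel)\to\infty$. Hence $\hn^*\sim n_0$.

Since this holds along every such sequence, there is $C=C(\epsilon)$ with $\hn^*\asymp_\epsilon k^3\lambda^2$ for $C/k\le\lambda\le1/(C\sqrt k)$. By \eqref{eq.known}, we always have $c_\epsilon k\le\hn^*\le C_\epsilon k^2$. Monotonicity in $\lambda$ covers the other values.
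\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.R}]
There is an absolute $C$ such that $\hR_n\asymp\log(1+t)$ whenever $C\omega\le nt\le k^2/C$. Otherwise a sequence of counterexamples would satisfy \eqref{eq.H}. For large $k$ and $k\le n\le k^2$, this is a nonempty interval of values of $\lambda$. Below it, $\hR_n$ lies between $\hR_n(k,1)$ and its value at the left endpoint, both of order $\omega/n$. Above it, the value at the right endpoint and the third bound in \eqref{eq.known} give matching bounds of order $\log(1+k^2/n)$.
\end{proof}

\section{Proofs of Lemmas \ref{lem.res} and \ref{lem.rep}}\label{app.rep}

Let $G^{(i)}$ be the resolvent of $A$ with row and column $i$ deleted. We use the Schur complement identities, as in \cite{EKYY13}. For $j\ne i$ and $\Sigma_{ij}=\sum_{l\ne i}A_{il}G^{(i)}_{lj}$, they read
\begin{equation}\label{eq.schur}
\frac1{G_{ii}}=\eta+\mathrm iA_{ii}+\sum_{l,l'\ne i}A_{il}G^{(i)}_{ll'}A_{il'},\qquad G_{ij}=-\mathrm iG_{ii}\Sigma_{ij},\qquad G_{jj}=G^{(i)}_{jj}-G_{ii}\Sigma_{ij}^2 .
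\end{equation}
Moreover, $G^{(i)}$ differs from the corresponding block of $G$ by a matrix of rank at most one and norm at most $2/\eta$. Hence
\begin{equation}\label{eq.rank}
\sum_{l\ne i}|G^{(i)}_{ll}-G_{ll}|\le2/\eta .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem.res}]
Put $\bar G=\tr G/k$. Given $G^{(i)}$, the quadratic form in \eqref{eq.schur} has mean $(1+o(1))\tr G^{(i)}/k$ and variance $O(1/d_0)$. With \eqref{eq.rank}, this gives $\E|1-G_{ii}(\eta+\bar G)|\to0$. Averaging over $i$, we get $\E|(\gamma-\bar G)(\eta+\gamma+\bar G)|\to0$. Since $\re\bar G>0$, it follows that $\bar G\to\gamma$, and then $G_{11}\to\gamma$, in $L^1$.

Let $m_q=k^{-1}d_0^{1-q/2}\ge k^{-q/2}$. Rosenthal's inequality, for fixed coefficients $c_l$, says
\[
\E\Big|\sum_lA_{1l}c_l\Big|^q\le C_q\Big(k^{-q/2}\Big(\sum_l|c_l|^2\Big)^{q/2}+m_q\sum_l|c_l|^q\Big).
\]
Applied conditionally on $G^{(1)}$, it gives $\E|\Sigma_{12}|^q\le Cm_q$, and hence $\E|G_{12}|^q\le Cm_q$. The same bound holds for the off-diagonal entries of $G^{(1)}$. The sum $\Sigma'=\Sigma_{12}-A_{12}G^{(1)}_{22}$ involves only such entries. So a second application gives $\E|\Sigma'|^q\le C(k^{-q/2}+km_q^2)$. By \eqref{eq.schur},
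\[
G_{12}+\mathrm iG_{11}G_{22}A_{12}=-\mathrm iG_{11}\big(\Sigma'+G_{11}A_{12}\Sigma_{12}^2\big),
\]
and $\E|A_{12}\Sigma_{12}^2|^q\le Cm_{3q}$ by H\"older's inequality. Take $q=20$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.rep}]
Since $t$ is bounded, we have
\[
h=1/(\rho\sqrt k),\qquad h\ge cd_0^{-1/2},\qquad\mu\ge c\rho^2 .
\]

\emph{Step 1: smoothing, needed only when $\rho>k^{-1/4}$.} For $i<j$ write $A_{ij}=\Phi(\upsilon_{ij})/\sqrt k$. Here $\Phi$ is the quantile function of a standardized $\mathsf{Poi}(\mu)$ variable, and the $\upsilon_{ij}$ are independent and uniform on $(0,1)$. Regard $\Phi$ as a function on $\mathbb R/\mathbb Z$. Let $\tilde\Phi$ be its convolution with the triangular density on $[-\rho^3,\rho^3]$. As $\|\Phi\|_1\le1$, the function $\tilde\Phi$ is bounded by $\rho^{-3}$ and is $\rho^{-6}$-Lipschitz.

We have $\int\Phi^4=3+1/\mu\le C\rho^{-2}$. So clipping $\Phi$ at $\pm\rho^{-5/4}$ changes it by $O(\rho^{1/2})$ in squared $L^2$ norm. The clipped function has total variation at most $4\rho^{-5/4}$. So a shift by at most $\rho^3$ also changes it by $O(\rho^{1/2})$ in squared $L^2$ norm. Hence $\|\tilde\Phi-\Phi\|_2\to0$.

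The matrix $\tilde A$ with entries $\tilde\Phi(\upsilon_{ij})/\sqrt k$ is centered and satisfies \eqref{eq.mom}, by Jensen's inequality. Also $\E\|\tilde A-A\|_F^2=o(k)$. By the resolvent identity, $G$ and $U$ are Lipschitz functions of $A$ in Frobenius norm. So when $\rho>k^{-1/4}$ we may, and do, replace $A$ by $\tilde A$ for the rest of this proof.

\emph{Step 2: the correction.} For $i\ne j$ write
\[
U_{ij}=c_{ij}A_{ij}+T_{ij},\qquad c_{ij}=\frac2\pi\int_{\mathcal I}\re(G_{ii}G_{jj})\,d\eta,\qquad\Delta_{ij}=(|T_{ij}|-h/16)_+,
\]
and set $T_{ii}=\Delta_{ii}=0$. Lemma \ref{lem.res} gives $\E|T_{12}|^{20}\le C(k^{-10}+k^{-1}d_0^{-18})$. Therefore
\begin{equation}\label{eq.tail}
\PP(\Delta_{12}>0)+\frac{\E\Delta_{12}}h\le C(\rho^{20}+k^{-1}d_0^{-8}),\qquad\E\Delta_{12}\le C(\rho^{19}k^{-1/2}+k^{-1}d_0^{-8}).
\end{equation}
We claim that
\begin{equation}\label{eq.cut}
\E\|\Delta-\E\Delta\|_{\infty\to1}=o(k).
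\end{equation}
If $\rho\le k^{-1/4}$, then $\E\Delta_{12}=o(1/k)$, and \eqref{eq.cut} follows by summing the entries.

If $\rho>k^{-1/4}$, then $d_0\ge c\sqrt k$, so $\PP(\Delta_{12}>0)\le C\rho^{20}$. Write $\upsilon_{ij}$ as the normal distribution function of a standard Gaussian $\xi_{ij}$. The map $\xi\mapsto A$ is $C\rho^{-6}k^{-1/2}$-Lipschitz in Frobenius norm. The rows of $A$ have length at most $\rho^{-3}$, and on such matrices $A\mapsto T$ is $C\rho^{-3}$-Lipschitz. Pisier's inequality \cite[Theorem 2.2]{Pis86} states that, in any norm,
\[
\E\|\Delta-\E\Delta\|\le\frac\pi2\E\|\partial_{\xi'}\Delta(\xi)\|,
\]
where the derivative is taken in the direction of an independent copy $\xi'$ of $\xi$. Let $\Omega$ be the support of $\Delta$. Almost surely, the derivative of $\Delta$ agrees up to signs with that of $T$ on $\Omega$, and vanishes elsewhere. Given $\xi$, each of the $4^k$ variables $\sigma^\top(\partial_{\xi'}\Delta)\sigma'$ is therefore a centered Gaussian with standard deviation at most $C\rho^{-9}k^{-1/2}|\Omega|^{1/2}$. So the left side of \eqref{eq.cut} is at most $C\rho^{-9}(\E|\Omega|)^{1/2}\le C\rho k$. This proves the claim.

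\emph{Step 3: the chain.} Let $\delta\to0$ sufficiently slowly. By \eqref{eq.cut}, Lemmas \ref{lem.gro} and \ref{lem.res}, and Markov's inequality, with probability $1-o(1)$ there is $V$ with
\[
|V|\ge(1-\delta)k,\qquad\|(\Delta-\E\Delta)_V\|\le\delta,\qquad\int_{\mathcal I}|G_{ii}-\gamma|\,d\eta\le\delta\quad(i\in V).
\]
If there is no such $V$, put $g=0$. Otherwise let $U'=(U-\operatorname{diag}U+\Delta-\E\Delta)_V$. For $i\in V$ we have $|U_{ii}|\le\delta$, so $\|U'\|\le1+2\delta$ and $\|U'-U\|_F=o(\sqrt k)$. For distinct $i,j\in V$ we have $c_{ij}=\kappa_{\mathcal I}+O(\delta)\in[0,1]$. By \eqref{eq.mom} and \eqref{eq.tail}, all entries of $U'$ are therefore at least $-h/16-o(h)$.

Replacing $U'$ by $\Pi U'\Pi$ changes each entry by at most $6/\sqrt k=o(h)$, and changes the matrix by $O(1)$ in Frobenius norm. So $g=\Pi U'\Pi/((1+2\delta)h)$ has the required properties.
\end{proof}

\section{Proof of Lemma \ref{lem.one}}\label{app.one}

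\emph{(a)} Let $\Psi=\max_{\theta\ge0}(s+\theta)^2e^{-\beta\theta^2}$. We have $(s+\theta)^2\le(s^2/\alpha+1/\beta)(\alpha+\beta\theta^2)$ and $\alpha+\beta\theta^2\le e^{\alpha+\beta\theta^2-1}$. Hence $\Psi\le e^{\alpha-1}(s^2/\alpha+1/\beta)$, and it suffices to show that $\ln\zeta_\beta\le\Psi+o(1/\beta)$. We will use $\theta^{2N}e^{-\beta\theta^2}\le N!\,\beta^{-N}$.

Suppose first that $s^2\le\beta^{-3/5}$. Then $q_\beta(0)=e^{s^2/\beta}$, and $\theta_N>0$ for $N\ge1$. So $q_\beta(1)\le\Psi$, and $q_\beta(N)\le(4s^2)^N+(4/\beta)^N$ for $N\ge2$. Summing gives $\zeta_\beta\le1+\Psi+O(\beta^{-6/5})$.

Now let $s^2>\beta^{-3/5}$. If $\theta_N>s$, then $N>\beta s^2>2$ and $q_\beta(N)\le(4/\beta)^N$. These terms sum to $O(\beta^{-2})$. For the other terms, put $\xi=(N-s^2)/s$. By \eqref{eq.theta} they have $\xi/s\le3\beta$, and $\ln(1+x)\le x$ gives
\[
q_\beta(N)\le\frac{s^{2N}}{N!}e^{\xi^2/\beta}.
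\]
Let $\E_0$ denote expectation under $N\sim\mathsf{Poi}(s^2)$, and let $H(x)=(1+x)\ln(1+x)-x$. By the Chernoff bound, $s^2H(\xi/s)$ exceeds $x$ with probability at most $2e^{-x}$. So $\E_0e^{s^2H(\xi/s)/2}\le3$. Since $H(x)/x^2$ decreases, $H(x)\ge4x^2/\beta$ on $[-1,3\beta]$ for large $\beta$. Thus $\E_0[e^{2\xi^2/\beta};\,\xi/s\le3\beta]\le3$.

Also $\E_0\xi^2=1$ and $\E_0\xi^8\le C(1+s^{-6})\le C\beta^{9/5}$. Using $e^x\le1+x+x^2e^x$ for $x\ge0$, and Cauchy--Schwarz, we obtain
\[
e^{-s^2}\zeta_\beta\le1+1/\beta+O(\beta^{-11/10}).
\]
On the other hand, the choice $\theta=1/(\beta s)$ shows that $\Psi\ge s^2+1/\beta-2\beta^{-7/5}$. This proves (a).

\emph{(b)} For $1\le r<\beta$ we have $\beta+1-r\ge\beta/r$. So \eqref{eq.theta} gives
\[
\frac d{dr}\ell_N(r\theta_N)=2\theta_N^2\,\frac{(\beta+1-r)s+\beta\theta_N}{s+r\theta_N}\ge\frac{2\beta\theta_N^2}r .
\]
Integrate up to $r=e^{L/2}$, and use $r\theta_N$ as a test point for the penalty $\beta'=\beta e^{-L}$. This gives $q_{\beta'}(N)\ge q_\beta(N)e^{Ly^2/\beta}$. Since $q_\beta(N)\ge s^{2N}/N!$, we have $\zeta_\beta\ge e^{s^2}$. Part (a) with $\alpha=1$ now yields
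\[
\E e^{Ly^2/\beta}\le\zeta_{\beta'}/\zeta_\beta\le\exp(2e^L/\beta).
\]

\emph{(c)} By \eqref{eq.theta}, $\xi=y\big(1+\frac{s+y}{\beta s}\big)$ with $s+y\ge0$. Hence $|y|\le|\xi|$ and $|\xi-y|\le|\xi|/\beta+\xi^2/(\beta s)$. As $\E_0\xi=0$ and $\E_0|\xi|\le2s$,
\[
|\E_0y|\le\min\{2s,\ 1/\beta+1/(\beta s)\}=O(\beta^{-1/2}).
\]
The law $q_\beta/\zeta_\beta$ is a mixture in which $\mathsf{Poi}(s^2)$ has weight $e^{s^2}/\zeta_\beta=1-O(1/\beta)$. By (b), $\E y^2=O(1)$. So the other component contributes $O(\beta^{-1/2})$ to $\E y$, by Cauchy--Schwarz. \qed

\section{Proof of Lemma \ref{lem.en}}\label{app.en}

Augeri \cite{Aug24} showed that large deviations of the spectrum of a sparse Wigner matrix occur through solutions of quadratic vector equations, which are studied in \cite{AEK19}. We follow this idea, with a direct proof suited to entries that are not identically distributed. We first show that, at a given total variance, no approximate solution has more energy than the semicircle law.

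\begin{lemma}\label{lem.qve}
Fix $\eta,\sigma>0$, and let $\gamma>0$ solve $\sigma^2\gamma^2+\eta\gamma=1$. Let $A$ be a real symmetric $k\times k$ matrix with $\|A\|_F^2\le\sigma^2k$. Put
\[
G=(\eta+\mathrm iA)^{-1},\qquad\varepsilon_j=\frac1{G_{jj}}-\eta-\sum_lA_{jl}^2G_{ll},\qquad\bar\varepsilon=\frac1k\sum_j|\varepsilon_j|.
\]
Then $\frac1k\tr\frac{A^2}{A^2+\eta^2}\le\sigma^2\gamma^2+C\sqrt{\bar\varepsilon}$, where $C$ depends only on $\eta$ and $\sigma$.
\end{lemma}

\begin{proof}
We may assume $\bar\varepsilon\le1$. Write $G_{jj}=r_je^{\mathrm i\varphi_j}$, where $0<r_j\le1/\eta$ and $|\varphi_j|<\pi/2$. Multiply the definition of $\varepsilon_j$ by $\varphi_jG_{jj}$, take imaginary parts, and sum over $j$:
\[
\eta\sum_jr_j\varphi_j\sin\varphi_j+\frac12\sum_{j,l}A_{jl}^2r_jr_l(\varphi_j+\varphi_l)\sin(\varphi_j+\varphi_l)\le Ck\bar\varepsilon .
\]
The second sum is nonnegative, so $\sum_jr_j\varphi_j^2\le Ck\bar\varepsilon$. The definition of $\varepsilon_j$ also gives $\sum_j1/r_j\le Ck$. By Cauchy--Schwarz, $\sum_j|\varphi_j|\le Ck\sqrt{\bar\varepsilon}$.

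Put $g_j=\re G_{jj}>0$. The real part of the same definition, multiplied by $g_j$, reads
\[
\sum_lA_{jl}^2g_jg_l=\cos^2\varphi_j-\eta g_j-g_j\re\varepsilon_j=1-\eta g_j+e_j,\qquad\sum_j|e_j|\le Ck\sqrt{\bar\varepsilon}.
\]
The AM--GM inequality gives $\gamma^2\ge g_jg_l(3-g_j/\gamma-g_l/\gamma)$. Multiply by $A_{jl}^2$ and sum:
\[
k\sigma^2\gamma^2\ge\sum_j\psi(g_j)-Ck\sqrt{\bar\varepsilon},\qquad\psi(g)=(1-\eta g)(3-2g/\gamma).
\]
The function $\psi$ is convex, with $\psi(\gamma)=\sigma^2\gamma^2$ and $\psi'(\gamma)=-\eta-2\sigma^2\gamma<0$. Its tangent at $\gamma$ therefore gives $\sum_j(\gamma-g_j)\le Ck\sqrt{\bar\varepsilon}$. Finally, $\tr\frac{A^2}{A^2+\eta^2}=\sum_j(1-\eta g_j)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.en}]
Suppose that the bound fails along a subsequence. Let $Q$ be the law of $Y$, and let $P$ be $Q$ conditioned on the event in the lemma. Then $D(P\|Q)\le C_*k^2/\beta$.

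\emph{Step 1: passing to a submatrix.} Fix a small $\delta_0>0$. Let $D_r$ be the divergence between the laws of $Y_V$ under $P$ and $Q$, averaged over all $V$ of size $r$. Since $0\le D_r\le C_*k^2/\beta$, there is $r\ge(1-\delta_0)k$ with $D_r-D_{r-1}=O(k/\beta)$.

Choose $V$ uniformly of this size, and $j$ uniformly in $V$. Let $y=(Y_{jl})_{l\in V}$. By the chain rule, $D_r-D_{r-1}$ is the averaged conditional divergence of $y$, given $Y_{V\setminus j}$, from its product law under $Q$. Suppose that $f$ is a function of $(V,j,Y_V)$ whose exponential moment over $y$ under $Q$ is at most $e^B$, for every value of $(V,j,Y_{V\setminus j})$. The Donsker--Varadhan inequality then gives
\begin{equation}\label{eq.dv}
\E_Pf\le B+O(k/\beta),
\end{equation}
with an implied constant independent of $f$.

\emph{Step 2: estimates for one row.} Take $f=L\max_ly_l^2/\beta$. Then $B=\ln(1+O_L(k/\beta))=o(k/\beta)$ is admissible. As $L$ is arbitrary,
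\begin{equation}\label{eq.max}
\E_P\max_ly_l^2=o(k).
\end{equation}

Next, let $H$ be a real matrix with zero diagonal and bounded operator norm, depending only on $(V,j,Y_{V\setminus j})$. For each fixed $L$, eventually $\E_Qe^{Ly_l^2/\beta}\le2$. Since $y_l$ is centered, $\E_Qe^{xy_l}\le e^{Cx^2\beta/L}$ for all real $x$, with $C$ absolute \cite[Proposition 2.5.2]{Ver18}. Fix a real $s$, and let $y'$ be an independent copy of $y$. Decoupling \cite[Theorem 6.1.1]{Ver18} gives the first inequality in
\[
\E_Qe^{sy^\top Hy/\beta}\le\E_Qe^{4sy^\top Hy'/\beta}\le\E_Q\exp\Big(\frac{Cs^2\|H\|^2|y|^2}{L\beta}\Big)\le\E_Qe^{|y|^2/\beta}\le e^{C_1k/\beta}.
\]
Here $L$ is chosen large in terms of $s$, and $C_1$ does not depend on $s$. Apply \eqref{eq.dv} to $f=s|y^\top Hy|/\beta$. As $s$ is arbitrary,
\begin{equation}\label{eq.quad}
\E_P|y^\top Hy|=o(k).
\end{equation}

\emph{Step 3: the energy.} Let $A=Y_V/\sqrt k$ and fix $\eta>0$. For $j\notin V$ we have $\varepsilon_j=0$. For $j\in V$, \eqref{eq.schur} gives
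\[
\varepsilon_j=\mathrm iA_{jj}-A_{jj}^2G_{jj}+\sum_{l\ne j}A_{jl}^2(G^{(j)}_{ll}-G_{ll})+\sum_{\substack{l,l'\ne j\\ l\ne l'}}A_{jl}G^{(j)}_{ll'}A_{jl'} .
\]
The first three terms are controlled by \eqref{eq.max} and \eqref{eq.rank}. The last is controlled by \eqref{eq.quad}, applied to its real and imaginary parts. Thus $\E_P\bar\varepsilon\to0$.

Under $P$ we have $\|A\|_F^2\le\sigma^2k$, so Lemma \ref{lem.qve} applies. Moreover,
\[
\frac{\|A\|_*}k=\frac2\pi\int_0^\infty\frac1k\tr\frac{A^2}{A^2+\eta^2}\,d\eta,
\]
and the integrand is at most $\min\{1,\sigma^2/\eta^2\}$. The reverse Fatou lemma and a rescaling of \eqref{eq.kappa} give $\limsup\E_P\|A\|_*/k\le\kappa\sigma$.

Finally, $Y-Y_V$ has rank at most $2\delta_0k$ and Frobenius norm at most $\sigma k$. Therefore
\[
\kappa\sigma+\delta\le\limsup\frac{\E_P\|Y\|_*}{k^{3/2}}\le\kappa\sigma+\sigma\sqrt{2\delta_0},
\]
which is a contradiction for small $\delta_0$.
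\end{proof}

\end{document}
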